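# Perfect simulation for image restoration with a correctly specified Ising prior at every temperature

Claude

*Autonomous unpublished manuscript*

*Monotone Coupling From the Past gives exact draws from the posterior in Bayesian image restoration. In three or more dimensions, bounds on its running time have needed a log-concave posterior, a weak prior, or a strong signal. This work removes these conditions for the Ising prior on a periodic lattice of dimension $d\ge3$, provided that the image and the data are generated by the model. For every fixed temperature, external field and informative pixelwise noise, the mean running time on $N$ pixels is at most $N\exp((\ln N)^{1-1/d+o(1)})$. For Gaussian noise and zero field, the exponent $1-1/d$ is exact at every temperature below the critical one. In the same setting, the upper bound also holds for the bounded autonormal prior under any noise with monotone likelihood ratio.*

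**Keywords** Coupling, perfect simulation, Ising model, random cluster model, image analysis

**AMS Subject Classification** 60J10; 60K35; 68U20.

## 1 Introduction

Bayesian image restoration [16, 3] requires random variates from a posterior distribution $\pi$ on $N$ pixels whose normalizing constant is unknown. The usual tool is the Gibbs sampler, which sweeps through the pixels and redraws each one given its neighbors. If $Z_t$ is the state after $t$ sweeps, the *mixing time* is
$$t_{mix}=\min\{t:\ d_{TV}(\mathcal L(Z_t\mid Z_0=z),\pi)\le 1/4\text{ for all }z\}.\tag{1}$$

For a monotone chain, all trajectories can be kept between copies $Z^-_t$ and $Z_t^+$ started from the smallest and largest states. The *coalescence time*
$$\tau=\min\{t:\ \mathbb P(Z_t^+\ne Z_t^-)\le 1/4\}\tag{2}$$
is then at least $t_{mix}$, and Coupling From the Past (CFTP) [27] gives an exact draw in mean time $O(N\tau)$. Both times are functions of the data.

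For the autonormal prior with Gaussian noise, Huber [21] turned a Wasserstein bound of A. Gibbs [19] into a perfect sampler that runs in time $O(N\ln N)$ for fixed parameters. That analysis rests on convexity: the data term pulls two copies of the chain together at every update. Priors that favor sharply separated regions have no such contraction. The basic example is the Ising prior below its critical temperature, which has two phases and needs $\exp(cN^{1-1/d})$ sweeps to pass between them (see [17]). Do the data still pull the copies together, however noisy they are?

Known answers need extra conditions. Gibbs [18] treated weak interaction, as do Lin, Smith and Zhao [22]. An inequality of Ding, Song and Sun [11] covers all data above the critical temperature. Below it, the data act as a random field. An independent Gaussian field of any strength destroys long range order in the plane [12], but a weak one does not when $d\ge 3$ [10].

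For independent fields, El Alaoui, Eldan, Gheissari and Piana [15] proved mixing in time $N^{o(1)}$ under strong spatial mixing in expectation, which they verified for strong fields. Rebeschini and van Handel [28] showed, without a rate, that a monotone prior with a single phase gives a mixing posterior. None of these results covers a two-phase prior with a weak signal in dimension $d\ge3$.

Throughout this paper the lattice is periodic with $d\ge3$, all parameters are fixed as $N$ grows, and the model is *correctly specified*: the image is drawn from the prior and the data from the noise model. Under these assumptions three results are proved.

1. For the Ising prior at any temperature and field, with any informative pixelwise noise, CFTP has mean running time at most $N\exp((\ln N)^{1-1/d+o(1)})=N^{1+o(1)}$. The mean is over both the data and the algorithm (Theorem 6.1).

2. With zero field, any temperature below the critical one, and Gaussian noise of any variance, both $t_{mix}$ and $\tau$ equal $\exp((\ln N)^{1-1/d+o(1)})$ with probability tending to 1 (Theorem 7.1).

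3. The upper bound also holds for greyscale priors with exponentially small boundary influence, including the autonormal prior of [21], when the noise has a monotone likelihood ratio. The posterior need not be log-concave (Theorem 6.1).

The argument starts from the fact that discarding data can only increase the mean influence of a boundary. So it is enough to keep the data in an annulus and discard them in the hole. In the annulus, the data force a sample with the wrong boundary condition into the phase of the true image, except on a sparse set. In the hole, only the prior acts, and a surface tension argument shows that the sparse set cannot reach the center.

Sections 2 and 3 describe the model and the algorithm. Section 4 bounds the running time in terms of boundary influence, and Sections 5 and 6 bound that influence. Section 7 gives the lower bound.

## 2 Image restoration

The pixels form the torus $\mathbb T=(\mathbb Z/n\mathbb Z)^d$, with $N=n^d$ and nearest neighbor edges. Distances and diameters use the supremum norm. Write $B_\ell(v)$ for the cube of radius $\ell$ about $v$, $B_\ell=B_\ell(0)$, and $\partial B$ for the pixels outside $B$ that have a neighbor in $B$. Positive constants $c,C$ depend only on the model and may change from line to line.

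Fix $\beta>0$ and a probability measure $\rho$ on $[-1,1]$. The prior is
$$\mu(dx)\propto\exp\Big(\beta\sum_{\{u,v\}\text{ an edge}}x_ux_v\Big)\prod_v\rho(dx_v).\tag{3}$$
Two choices of $\rho$ matter most.

- If $\rho(\{\pm1\})\propto e^{\pm h}$, this is the *Ising prior* with field $h$. Its critical inverse temperature is denoted $\beta_c$.
- If $\rho(dx)\propto e^{-d\beta x^2}dx$, this is the *autonormal prior* of [21] with $\gamma^2=4\beta$, after rescaling $[0,1]$ to $[-1,1]$.

The true image is $X\sim\mu$. Given $X$, the observations $D_v$ are independent, with density $q(\cdot\mid X_v)$ relative to a measure $dy$ on $\mathbb R$. Call the noise *monotone* if
$$q(y\mid x)q(y'\mid x')\ge q(y\mid x')q(y'\mid x)\quad\text{whenever }x\le x',\ y\le y'.\tag{4}$$
An example is Gaussian noise added to any increasing sensor response. For the Ising prior every noise is monotone once the outputs are ordered by likelihood ratio. In that case call the noise *informative* if
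$$\Delta:=d_{TV}\big(q(\cdot\mid1),q(\cdot\mid-1)\big)>0.$$

The posterior $\pi$ is (3) with $\rho$ replaced at pixel $v$ by $\rho_v(dx)\propto q(D_v\mid x)\rho(dx)$. A draw from $\rho_v$ is counted as one operation.

Let $\mu_B^\eta$ and $\pi_B^\eta$ be the prior and posterior on $B$ when the pixels outside $B$ have values $\eta$. The superscripts $\pm$ stand for $\eta\equiv\pm1$. Two standard facts hold for any choice of the $\rho_v$.

- $\pi_B^\eta$ is stochastically increasing in $\eta$.
- Changing $j$ coordinates of $\eta$ changes the density of $\pi_B^\eta$ by a factor of at most $e^{8d\beta j}$.

The *boundary influence* is
$$\theta(v,B)=\pi_B^+(x_v)-\pi_B^-(x_v),\qquad \theta_\ell(v)=\theta(v,B_\ell(v)).\tag{5}$$
It lies in $[0,2]$, depends only on the data in $B$, and decreases as $B$ grows.

Call the prior *weakly mixing* if $\mu^+_{B_\ell}(x_0)-\mu^-_{B_\ell}(x_0)\le Ce^{-c\ell}$. The Ising prior is weakly mixing when $\beta<\beta_c$ [14] or $h\ne0$ [24].

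The autonormal prior is weakly mixing for every $\beta$. Indeed, if the neighbors of a pixel sum to $s$, the pixel has a truncated normal law whose variance before truncation is $1/(2d\beta)$. Truncation strictly reduces variance, so by compactness the conditional mean has derivative at most $(1-c)/(2d)$ in $s$. Hence the prior influence at a pixel is at most $1-c$ times its maximum over the neighbors.

## 3 Perfect simulation using CFTP

A sweep updates the pixels in a fixed order. In [21] continuous values are brought together by a final Metropolis move. Here the standard Poisson process coupling (see [1]) does this within each update.

To update $v$, let $\Gamma_1<\Gamma_2<\cdots$ be a rate 1 Poisson process and let $U_1,U_2,\ldots$ be independent draws from $\rho_v$. If the neighbors of $v$ sum to $s$, the new value is the $U_j$ with the smallest score $\Gamma_je^{-\beta sU_j}$. Only indices with $\Gamma_j\le e^{4d\beta}\Gamma_1$ can win, so the mean cost is constant.

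The scores form a homogeneous Poisson process with independent marks of law proportional to $e^{\beta sx}\rho_v(dx)$. So this is a Gibbs update. The winning mark is nondecreasing in $s$, so the update is monotone. The ratio of the two smallest scores is uniform on $[0,1]$, which gives
$$\mathbb P(\text{the values for }s\text{ and }s'\text{ differ})\le 1-e^{-2\beta|s-s'|}\le 2\beta|s-s'|.\tag{6}$$

**CFTP** *Input:* $t$ *Output:* $Z$

1) **Generate** fresh randomness for $t$ sweeps, and call the resulting map $\Phi$
2) **If** $\Phi(+)=\Phi(-)$
3) &emsp;**Let** $Z\leftarrow\Phi(+)$
4) **Else**
5) &emsp;**Let** $Z\leftarrow\Phi(\textbf{CFTP}(2t))$

By [27], **CFTP**(1) returns an exact draw from $\pi$ for any data. A call with input $t$ has mean cost $O(Nt)$ apart from its recursive call, and it recurses with probability at most $1/4$ once $t\ge\tau$. So the mean running time given the data is $O(N\tau)$.

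## 4 Running time from boundary influence

In this section the $\rho_v$ are arbitrary random probability measures on $[-1,1]$. The only assumption is the following.

**Condition M.** There are $a\in(0,1]$ and $\ell_0$ such that, whenever $\ell\ge\ell_0$, $n>20\ell$, and $u_1,\ldots,u_k$ are more than $20\ell$ apart,
$$\mathbb E\prod_{i=1}^k\theta_\ell(u_i)\le e^{-k\ell^a}.\tag{7}$$

The proof combines blocks that depend on the data, as in [9, 15], with the censoring recursion of Mossel and Sly [23]. It begins with a local bound, using the cutwidth argument of [2].

**Lemma 4.1** *Let $B\subseteq\mathbb T$ have $m$ pixels. Start from $+$ and sweep only through $B$. After one sweep the law has an increasing density with respect to $\pi_B^+$. After $t\ge1$ sweeps its total variation distance from $\pi^+_B$ is at most $\exp(Cm-te^{-Cm^{1-1/d}})$. The symmetric statements hold for $-$.*

*Proof.* Let $n_v$ be the number of neighbors of $v$ in $B$ that are updated after $v$. Let $s_v(x)$ be the neighbor sum seen by $v$ in a first sweep with outcome $x$. The density after that sweep is proportional to
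$$\prod_{v\in B}\frac{e^{\beta n_vx_v}}{\int e^{\beta s_v(x)y}\rho_v(dy)}.$$
The derivative of its logarithm in $x_u$ lies in $[0,2\beta n_u]$. So the density is increasing and is at most $e^{Cm}$.

Next, put $b=\lceil m^{1/d}\rceil$. Cut each coordinate cycle into $\lceil n/b\rceil$ arcs of length at most $b$, with a random rotation. Each edge is cut with probability at most $2/b$, so some choice cuts at most $2dm/b$ edges of $B$. List $B$ cell by cell, lexicographically within each cell. Every initial segment is then joined to the rest of $B$ by at most $w=2dm/b+db^{d-1}\le Cm^{1-1/d}$ edges.

Let $x,y$ be independent draws from $\pi_B^+$, and swap their coordinates one at a time in this order. At each stage the pair has density at most $e^{4\beta w}$ relative to its original law. The marginal law of a pixel has density at most $C$ relative to any of its conditional laws. Write $P_v$ for the orthogonal projection in $L^2(\pi_B^+)$ given by updating $v$. Telescoping $f(x)-f(y)$ along the swaps and using Cauchy–Schwarz gives
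$$\operatorname{Var}(f)\le Cm\,e^{4\beta w}\sum_{v\in B}\|f-P_vf\|^2.\tag{8}$$

Finally, number the pixels in sweep order. For $f_0=f$ of mean zero, let $f_i=P_if_{i-1}$ and
$$\mathcal D=\sum_i\|f_i-f_{i-1}\|^2=\|f\|^2-\|f_m\|^2.$$
Then $\|f-P_if\|^2\le\|f-f_i\|^2\le m\mathcal D$, so (8) gives $\|f\|^2\le Cm^3e^{4\beta w}\mathcal D$. Thus a sweep contracts mean zero functions by a factor $1-e^{-Cm^{1-1/d}}$. Apply this to the density minus 1. $\square$

**Theorem 4.1** *Under Condition M, for all large $N$,*
$$\mathbb E\tau\le\exp\big((\ln N)^{1-1/d}(\ln\ln N)^C\big).\tag{9}$$

*Proof.* Fix an integer $k$ with $\ln N\le k\le N$, and let $\ell=\lceil(\ln k)^{2/a}\rceil$. Call $u$ *sensitive* if $\theta_\ell(u)>e^{-\ell^a/2}$.

Suppose that a connected set of sensitive pixels has size at least $k(40\ell+1)^d$. A greedy choice finds $k$ of its pixels that are more than $20\ell$ apart, with each after the first at distance $20\ell+1$ from an earlier one. There are at most $N(C\ell^d)^k$ such sets of pixels. By (7) and Markov's inequality, the supposition has probability at most
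$$N(C\ell^de^{-\ell^a/2})^k\le Ne^{-k}.$$
For $k=N$ it is impossible. Now fix measures $\rho_v$ for which it fails.

Give each pixel $v$ a region $B$ as follows. If $v$ is not sensitive, take $B=B_\ell(v)$. Otherwise let $A$ be its connected component of sensitive pixels, and take
$$B=A\cup\bigcup_{u\in\partial A}B_\ell(u).$$
In both cases $|B\cup\partial B|\le m:=Ck\ell^{2d}$.

Each partial derivative of $\eta\mapsto\pi_A^\eta(x_v)$ is $\beta$ times a sum of at most $2d$ covariances, and so is at most $2d\beta$. For sensitive $v$, an ordered coupling of $\pi_B^-$ and $\pi_B^+$ therefore gives
$$\theta(v,B)\le2d\beta\sum_{u\in\partial A}\theta(u,B)\le2d\beta\sum_{u\in\partial A}\theta_\ell(u).$$
Hence $\theta(v,B)\le Cme^{-\ell^a/2}$ for every $v$.

Take $T=\lceil\exp(Cm^{1-1/d})\rceil$ with $C$ large, and run $T$ sweeps inside $B$ from the two extreme states. By Lemma 4.1 the mean difference at $v$ is at most
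$$\delta=Cme^{-\ell^a/2}+4e^{-m}.$$
Since $\ell^a\ge(\ln k)^2$, it follows that $4d\beta m\delta\le1/2$ for large $N$.

For the full chains, let
$$g(t)=\max_v\mathbb E[Z_t^+(v)-Z_t^-(v)],\qquad p(t)=\max_v\mathbb P(Z_t^+(v)\ne Z_t^-(v)).$$
The function $g$ is nonincreasing, so (6) gives $p(t+1)\le4d\beta g(t)$.

The censoring inequality of Peres and Winkler [25] says that deleting updates after the first sweep makes $Z^+$ stochastically larger and $Z^-$ stochastically smaller. Its proof applies to these spins because of Lemma 4.1. An increasing density stays increasing under an update, and the update lowers the law stochastically by the association inequality in one variable. Later updates preserve this order.

Fix $v$ and $t\ge1$, and delete all updates outside its region $B$ in sweeps $t+1,\ldots,t+T$. If the two chains agree on $B\cup\partial B$ at time $t$, they end in agreement at $v$. Otherwise their conditional mean difference there is at most $\delta$. Therefore
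$$g(t+T)\le m\delta\,p(t),\qquad p(t+T+1)\le p(t)/2.$$
A union bound over the pixels gives
$$\tau\le1+(T+1)\lceil\log_2(4N)\rceil\le\Lambda(k):=\exp\big(k^{1-1/d}(\ln k)^C\big).$$

This shows that $\mathbb P(\tau>\Lambda(k))\le Ne^{-k}$, and that $\tau\le\Lambda(N)$ always. With $k_0=\lceil2\ln N\rceil$,
$$\mathbb E\tau\le\Lambda(k_0)+\sum_{k\ge k_0}e^{-k/2}\Lambda(k+1)\le\Lambda(k_0)+C.\qquad\square$$

**Remark 4.1** *For the Ising model on the torus with independent, identically distributed fields, Condition M follows from $\mathbb E\theta_\ell(0)\le Ce^{-c\ell}$. So for the sweep chain, weak spatial mixing in expectation already gives mixing in $N^{o(1)}$ sweeps. The corresponding bound for Glauber dynamics in [15] assumes strong spatial mixing.*

## 5 The effect of the data on boundary influence

For Ising spins and Gaussian noise, the next lemma is a form of a supermartingale property used in [15]. Its qualitative counterpart is in [28].

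**Lemma 5.1** *Let $X\sim\mu_B^\eta$ for any $\eta$, and let each pixel of $B$ have its own monotone noise. Discarding the observation at one pixel cannot decrease $\mathbb E\pi_B^+(x_v)$ or increase $\mathbb E\pi_B^-(x_v)$. In particular,*
$$\mathbb E\,\theta(v,B)\le\mu_B^+(x_v)-\mu_B^-(x_v).\tag{10}$$

*Proof.* Let $w$ be the pixel, and condition on all other observations. Let $P$ and $Q$ be the resulting posteriors with boundary conditions $\eta$ and $+$. Then $P$ is the conditional law of $X$, and $Q$ dominates $P$.

The function $Q(x_v\mid x_w=x)$ is increasing in $x$. By (4), $f(y)=Q(x_v\mid D_w=y)$ is increasing in $y$. By (4) again, $\bar f(x)=\int f(y)q(y\mid x)\,dy$ is increasing in $x$. Hence
$$\mathbb Ef(D_w)=P(\bar f(x_w))\le Q(\bar f(x_w))=Q(x_v).$$
The argument for $-$ is symmetric. Discarding every observation gives (10). $\square$

For binary images the loss can be computed exactly, which reduces every noise to a single one. Define *$\epsilon$-revealing noise* to report a pixel exactly with probability $\epsilon$ and to report nothing otherwise.

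**Lemma 5.2** *For the Ising prior with $h=0$, let $X\sim\mu_B^\eta$, let the noise be informative, and put $\epsilon=e^{-4d\beta}\Delta^2$. Replacing the noise by $\epsilon$-revealing noise cannot decrease $\mathbb E\pi_B^+(x_v)$ or increase $\mathbb E\pi_B^-(x_v)$.*

*Proof.* Replace the noise one pixel at a time, with $w,P,Q,f$ as in the previous proof. Put
$$p=P(x_w=1),\quad r=Q(x_w=1),\quad I=Q(x_v\mid x_w=1)-Q(x_v\mid x_w=-1).$$
Then $r\ge p$ and $I\ge0$. Writing $q_\pm=q(\cdot\mid\pm1)$, Bayes' rule gives
$$Q(x_v)-\mathbb Ef(D_w)=I(r-p)\kappa,\qquad \kappa=r(1-r)\int\frac{(q_+-q_-)^2}{rq_++(1-r)q_-}\,dy.$$
Cauchy–Schwarz gives $\kappa\ge4r(1-r)\Delta^2$. Since $Q$ uses no observation at $w$, $4r(1-r)\ge e^{-4d\beta}$, and so $\kappa\ge\epsilon$. For $\epsilon$-revealing noise the same formula gives $\kappa=\epsilon$. The argument for $-$ is symmetric. $\square$

**Lemma 5.3** *Condition M holds for a weakly mixing prior with monotone noise. It also holds for the Ising prior with $h=0$, $\beta=\beta_c$ and informative noise.*

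*Proof.* It suffices to show that $\mathbb E\theta_\ell(0)\le Ce^{-c\ell}$ when $X\sim\mu_B^\eta$ and $B=B_\ell$, uniformly in $\eta$. Then (7) follows by conditioning on the image and the data outside one cube at a time. For a weakly mixing prior the required bound is (10).

In the critical case, use Lemma 5.2 and let $S$ be the revealed set. The inequality of Ding, Song and Sun [11] states that on any ferromagnetic graph, for any fields $g$ and $k\ge0$,
$$\langle x_0\rangle_{g+k}-\langle x_0\rangle_{g-k}\le2\langle x_0\rangle_k.$$
Apply it on $B\setminus S$, with $g$ coming from the revealed pixels and $k$ from $\partial B$. It bounds $\theta_\ell(0)$ by twice the magnetization at 0 with $+$ boundary and all edges at $S$ deleted.

Mark each edge meeting $B$ independently with probability $\epsilon'=\epsilon/(2d)$, and assign each edge to one endpoint in $B$. The pixels that own a marked edge can be coupled to lie in $S$. By Griffiths' inequalities it is enough to delete only the marked edges.

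Consider the magnetization as a function of one coupling $J$, and put $t=\tanh J$. By Griffiths' inequalities it has the form $c_0+c_1t/(1+c_2t)$ with $c_1,c_2\ge0$. So its average over random deletion of that edge is at most its value at $(1-\epsilon')t$. Treating each edge in turn bounds $\mathbb E\theta_\ell(0)$ by $2\mu_B^+(x_0)$ computed at $\beta'$, where
$$\tanh\beta'=(1-\epsilon')\tanh\beta_c.$$
This is exponentially small in $\ell$ because $\beta'<\beta_c$. $\square$

## 6 Perfect simulation below the critical temperature

It remains to treat the Ising prior with $h=0$ and $\beta>\beta_c$, where the right side of (10) does not tend to zero.

Recall the random cluster representation [20]. Given spins, open each edge whose ends agree independently with probability $1-e^{-2\beta}$. For the prior on the torus, the open clusters then carry independent fair spins. For the plus phase $\mu^+$ on $\mathbb Z^d$, the edges have a law $\phi$, finite clusters carry independent fair spins, and the infinite cluster has spin $+1$. Put $m^*=\phi(0\leftrightarrow\infty)>0$.

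Conditioning on the edges outside a cube $R$ leaves a random cluster measure $\phi_R^\xi$ with some boundary condition $\xi$. Under it, each edge is closed with probability at least $e^{-2\beta}$ given the others.

Call a cube of radius $L$ *good* if its open edges have a *crossing cluster* that touches every face and contains every open path in the cube of diameter at least $L$. Otherwise call it *bad*. Let $K_L$ be the event that 0 is joined by an open path to a pixel at distance $L$. The following known estimates hold for all $d\ge3$ and $\beta>\beta_c$:
$$\phi(B_L\text{ is bad})\le Ce^{-cL},\qquad \phi(K_L,\ 0\not\leftrightarrow\infty)\le Ce^{-cL},\tag{11}$$
$$|\phi^\xi_{B_{2L}}(E)-\phi(E)|\le Ce^{-cL}\quad\text{for all }\xi\text{ and all events }E\text{ in }B_L.\tag{12}$$
The bounds (11) come from Pisztora [26] and Bodineau [5]; see (3.1) and (1.10) of [13]. Corollary 1.4 of Duminil-Copin, Goswami and Raoufi [13] gives (12) for free and wired $\xi$, and an ordered coupling extends it to the rest.

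The *blocks* at scale $L$ are the cubes $B_L(Lz)$ with $z\in\mathbb Z^d$. Every path of diameter $L$ lies in a block. Two good blocks with adjacent indices have connected crossing clusters, because their overlap contains an open path of diameter $L$.

**Lemma 6.1** *Let $h=0$, $\beta>\beta_c$ and $\alpha=1/(4d^2)$. If $X\sim\mu^+$ and the noise is informative, then $\mathbb E\theta_\ell(0)\le C\exp(-c\ell^\alpha)$.*

*Proof.* Take $\ell$ large and put $B=B_\ell$. By Lemma 5.1, (11) and (12),
$$\mathbb E\pi_B^+(x_0)\le\mu_B^+(x_0)\le m^*+Ce^{-c\ell}.\tag{13}$$

For the minus boundary, set
$$L=\lfloor\ell^\alpha\rfloor,\qquad J=\lfloor\ell/(8L)\rfloor,\qquad r=JL.$$
The hole is $H=B_{2r}$ and the annulus is $A=B\setminus H$. Let $S$ contain each pixel of $A$ independently with probability $\epsilon$. Let $Y$ be a draw from $\mu_B^-$ conditioned to agree with $X$ on $S$. Lemmas 5.2 and 5.1 give $\mathbb E\pi_B^-(x_0)\ge\mathbb EY_0$. So it suffices to prove
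$$\mathbb EY_0\ge m^*-Ce^{-cL}.\tag{14}$$

Given $S$, $X_S$ and the image outside $B$, couple so that $Y\le X$. Attach open edges to $X$ and $Y$ using the same coins. Call an event *likely* if it fails with probability at most $Ce^{-cL}$.

Call a block *plus* if it is good and its crossing cluster has spin $+1$. Among the blocks of $Y$ with $|z|\le j$, let $b(j)$ count those that are bad and $f(j)$ those that are not plus. A block that is not plus but is adjacent to a plus block must be bad. So the isoperimetric inequality in a discrete cube [7] gives
$$f(j)^{1-1/d}\le Cb(j)\quad\text{whenever }f(j)\le(2j+1)^d/2.\tag{15}$$

A tail bound is also needed. Work under $\phi$ with the blocks inside $B$, or under any $\phi_R^\xi$, $R\subseteq B$, with the blocks whose doubles $B_{2L}(Lz)$ lie in $R$. Any $t$ blocks include $\lceil t/5^d\rceil$ with disjoint doubles. By (11) and (12), for $t\ge1$,
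$$\mathbb P(\text{at least }t\text{ blocks are bad})\le(C\ell^de^{-cL})^{\lceil t/5^d\rceil}\le e^{-cLt}.\tag{16}$$

*Step 1: $Y$ nearly equals $X$ in the annulus.* Since $S$ is independent of $X$, Hoeffding's inequality shows that
$$\Big|\sum_{v\in A}(\mathbf 1(v\in S)-\epsilon)X_v\Big|\le\ell^{d-1/3}\tag{17}$$
except with probability $2\exp(-c\ell^{d-2/3})$.

Given $S$ and $X_S$, the laws of $Y$ and $X_B$ differ only through the boundary condition. So the law of $(S,Y)$ has density at most $\exp(C\ell^{d-1})$ relative to that of $(S,X_B)$. It is therefore likely that (17) holds for $Y$ as well. Subtract the two sums, and use $Y=X$ on $S$ and $Y\le X$. This shows that it is likely that
$$\#\{v\in A:Y_v\ne X_v\}\le\ell^{d-1/3}/\epsilon.\tag{18}$$

*Step 2: most blocks are plus, including those in the hole.* Let $F(x)$ be the probability, over the edge coins, that the spins $x$ give at least $\ell^{d-5/4}$ bad blocks with $|z|\le4J$. This depends only on the spins in $B_{5r}$. Put $\delta=\exp(-\ell^{d-5/4})$. By (16), $\mathbb EF(X)\le\delta^2$.

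For $5r\le k<7r$, let $g_k(\eta)$ be the mean of $F$ under $\mu^\eta_{B_k}$ conditioned to agree with $X$ on $S\cap B_k$. Then $g_k(X)$ is a conditional expectation of $F(X)$, and $g_k(Y)$ is a conditional expectation of $F(Y)$. By Markov's inequality it is likely that $g_k(X)\le\delta$ for every $k$.

Under (18), one of the shells $B_{k+1}\setminus B_k$ contains at most $C\ell^{d-4/3}$ disagreements. Hence it is likely that, for some $k$,
$$g_k(Y)\le\delta':=\delta\exp(C\ell^{d-4/3}).$$
For each $k$, $\mathbb E[F(Y);\,g_k(Y)\le\delta']\le\delta'$. Summing over $k$ gives $\mathbb EF(Y)\le Ce^{-cL}$. In other words, it is likely that $b(4J)<\ell^{d-5/4}$.

By (11), it is likely that every block of $X$ inside $B$ is plus. A fraction $1-2^{-d}-o(1)$ of the blocks with $|z|\le4J$ lie in $A$. Under (18), only $o(J^d)$ of these contain a disagreement, because $d\alpha<1/3$. So more than half of the blocks of $Y$ with $|z|\le4J$ are plus, and (15) applies. It is therefore likely that
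$$f(4J)^{1/d}\le C\ell^{\,1-1/(4(d-1))}=o(J).\tag{19}$$

*Step 3: the remaining blocks do not reach the center.* This is a discrete version of the density estimate for minimal surfaces.

Condition on $S$ and on $Y$ outside $H$. There are no data in $H$. So the edges meeting $H$ have the wired random cluster law, conditioned on having no open path between a plus pixel and a minus pixel of $\partial H$.

For $2\le j\le2J-2$, let $R=B_{jL}$, and condition also on those edges meeting $H$ that are not inside $R$. Let $W_j$ be the set of pixels of $R$ that these edges join to a minus pixel of $\partial H$. The edges inside $R$ now have a law $\phi_R^\xi$, conditioned on the same absence of a path.

That conditioning event occurs whenever all edges of $R$ at $W_j$ are closed, so it has probability at least $e^{-4d\beta|W_j|}$. By (16), the conditional probability that $b(j-2)>|W_j|$ is at most
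$$\exp\big(4d\beta|W_j|-cL(|W_j|+1)\big)\le e^{-cL}.$$
Thus it is likely that
$$b(j-2)\le|W_j|\quad\text{for all }2\le j\le2J-2.\tag{20}$$

A pixel of $W_j$ is at distance $jL$ from 0 and starts an open minus path of diameter $L$. A block containing this path is not plus, and its index satisfies $j-1\le|z|\le j+1$. Hence
$$|W_j|\le(2L+1)^d\big(f(j+1)-f(j-2)\big).\tag{21}$$

Under (19), the bound (15) applies for every index between $J$ and $2J$. Combining it with (20) and (21) gives
$$f(i+3)\ge f(i)+cL^{-d}f(i)^{1-1/d},\qquad J\le i\le2J-4.$$
If $f(J)\ge1$, then $f^{1/d}$ grows by at least $cL^{-d}$ every three steps, and so
$$f(4J)^{1/d}\ge cJL^{-d}\ge c\,\ell^{\,1-(d+1)\alpha}.$$
This contradicts (19), since $(d+1)\alpha<1/(4(d-1))$. So it is likely that $f(J)=0$.

*Step 4: the center has the plus magnetization.* Outside the event $K_L$ for the edges of $Y$, the cluster of 0 lies in the hole and has a fair spin. On $K_L$, $Y_0=1$ whenever the central block is plus. Hence $\mathbb EY_0\ge\mathbb P(K_L)-Ce^{-cL}$.

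By (21) and Step 3, it is likely that $W_2$ is empty. When it is, the conditioning in Step 3 has no effect, and the edges of $B_{2L}$ have a law $\phi^\xi_{B_{2L}}$. Now (12) and $\phi(K_L)\ge m^*$ give (14). $\square$

**Lemma 6.2** *Condition M holds for the Ising prior with $h=0$, $\beta>\beta_c$ and informative noise.*

*Proof.* For spins $x$ on $B_\ell$, let
$$\psi(x)=\mathbb E[\theta_\ell(0)\mid X=x]+\mathbb E[\theta_\ell(0)\mid X=-x].$$
This function is even and is at most 4. Apply Lemma 6.1 to the given noise and to the noise with $q_+$ and $q_-$ exchanged. This gives $\mu^+(\psi)\le C\exp(-c\ell^\alpha)$.

Let $G$ be the event that the $5^d$ blocks at scale $\ell$ with $|z|\le2$ are good. On $G$, all pixels of $B_\ell$ whose clusters reach distance $2\ell$ from 0 are connected to one another inside $B_{3\ell}$. Every other cluster meeting $B_\ell$ lies inside $B_{2\ell}$.

On $G$, define $\Psi$ by averaging $\psi$ over fair spins on these small clusters. Since $\psi$ is even, the spin of the long cluster does not affect the result. Off $G$, put $\Psi=4$. Then $\Psi$ depends only on the edges of $B_{3\ell}$, and (11) and (12) give, for every $\xi$,
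$$\phi^\xi_{B_{6\ell}}(\Psi)\le\mu^+(\psi)+Ce^{-c\ell}\le C\exp(-c\ell^\alpha).\tag{22}$$

On the torus, let $\Psi_i$ be the translate of $\Psi$ to $u_i$. Observations in different cubes are independent given the image, and spins of different small clusters are independent given the edges. Therefore
$$\mathbb E\prod_i\theta_\ell(u_i)\le\mathbb E\prod_i\Psi_i.$$
The cubes $B_{6\ell}(u_i)$ are disjoint. Applying (22) to one at a time proves (7) with $a=\alpha/2$. $\square$

**Theorem 6.1** *Fix $d\ge3$, a prior of the form (3), and a noise model. Suppose that either*

*(a) the prior is Ising, with any $\beta>0$ and $h\in\mathbb R$, and the noise is informative; or*

*(b) the prior is weakly mixing and the noise is monotone.*

*Draw the image from the prior on the torus and the data from the noise model. Then **CFTP**(1) returns an exact draw from the posterior. For large $N$ its running time, averaged over the data and the algorithm, is at most*
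$$N\exp\big((\ln N)^{1-1/d}(\ln\ln N)^C\big).$$

*Proof.* Lemma 5.3 gives Condition M in case (b). It also covers case (a) when $h\ne0$ or $\beta\le\beta_c$. Lemma 6.2 covers the remaining Ising priors. Now apply Theorem 4.1 and the $O(N\tau)$ bound of Section 3. $\square$

**Remark 6.1** *Some assumption on the data is necessary. With Gaussian noise and $D\equiv0$, the Ising posterior equals the prior, which mixes slowly when $h=0$ and $\beta>\beta_c$.*

## 7 Total variation lower bound

The factor that multiplies $N$ in Theorem 6.1 comes from rare regions where the noise nearly cancels the signal. In such a region the chain must wait for a droplet of the other phase to form, as in [29].

The proof uses the following consequence of the Wulff construction [4, 8], which holds for all $\beta>\beta_c$ by [5, 6]. Let $M$ be the average spin in $B=B_\ell$. Under $\mu_B^+$, $M$ tends to $m^*$ in probability. Moreover, there is $w>0$ such that for each sufficiently small $\delta>0$ and all large $\ell$,
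$$\mu_B^+(M\le m^*-\delta)\le\exp(-w\delta^{1-1/d}\ell^{d-1}).\tag{23}$$

**Theorem 7.1** *Let $X$ be drawn from the Ising prior on the torus, with $d\ge3$, $h=0$ and $\beta>\beta_c$. Let $D$ be $X$ plus independent Gaussian noise of any fixed variance $\sigma^2>0$. With probability tending to 1,*
$$c\Big(\frac{\ln N}{\ln\ln N}\Big)^{1-1/d}\le\ln t_{mix}\le\ln\tau\le(\ln N)^{1-1/d}(\ln\ln N)^C.$$

*Proof.* The upper bound follows from Lemma 6.2, (9) and Markov's inequality.

The posterior is an Ising model with field $D_v/\sigma^2$ at $v$. Fix a large constant $\lambda$. Call a cube $B$ of radius $\ell$ a *trap* if

- every field in $B$ is within $\ell^{-d}$ of $-\lambda\ell^{d-1}/|B|$, and
- every field on $\partial B$ is at least $\sqrt\ell$.

Given any image, a cube is a trap with probability at least $\exp(-C\ell^d\ln\ell)$. For $\ell=\lfloor c(\ln N/\ln\ln N)^{1/d}\rfloor$ with $c$ small, this is at least $N^{-1/2}$. There are $cN/\ell^d$ cubes for which these events are conditionally independent. So a trap $B$ exists with probability tending to 1.

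Under $\pi$, given any spins in $B$, all of $\partial B$ is plus with probability at least $1/2$. Hence the marginal of $\pi$ on $B$ is within constant factors of the probability measure
$$\nu(x)\propto\mu_B^+(x)\exp(-\lambda\ell^{d-1}M(x)).$$
For $\delta<m^*/4$, let
$$E=\{M>m^*-\delta\},\qquad E'=\{m^*-2\delta<M\le m^*-\delta\}.$$

Reversing all spins in $B$ changes $\mu_B^+$ by a factor of at most $\exp(C\ell^{d-1})$, where $C$ does not depend on $\lambda$. So $\nu(E)\le\exp((C-\lambda m^*)\ell^{d-1})$. Choose $\lambda$ so that $\pi(E)\to0$.

Next, compare $E'$ with the subset $\{|M-m^*|<\delta\}$ of $E$. By (23),
$$\frac{\pi(E')}{\pi(E)}\le C\exp\big((3\lambda\delta-w\delta^{1-1/d})\ell^{d-1}\big).$$
For a small fixed $\delta$ this is at most $\exp(-c\ell^{d-1})$.

Start the chain from $\pi(\cdot\mid E)$. Its law is at most $\pi/\pi(E)$ after every update. To leave $E$ it must enter $E'$ at an update in $B$. The probability of this within $t$ sweeps is at most $t|B|\exp(-c\ell^{d-1})$. Since $\pi(E)\to0$, it follows that $\ln t_{mix}\ge c\ell^{d-1}$. $\square$

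## 8 Conclusions

In [21] the data make perfect simulation fast by making the posterior strongly log-concave. For the Ising prior on a torus of dimension at least three, correctly specified data make it almost linear in time without any convexity, at every temperature and every informative noise level. The slow passage between the phases of the prior disappears. For Gaussian noise below the critical temperature at zero field, the delay that remains comes from rare regions, and its exponent is $1-1/d$.

The constants depend on the temperature and the noise and are not estimated here. Free boundaries, blur, misspecified models and greyscale priors with several phases are not covered.
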